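# Minimax-Optimal Debiased DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased DPO (DeDPO) learns a preference logit from a few human labels and many biased synthetic ones. Its convergence theorem needs a first-order optimality condition, is quadratic in the inverse labeling probability $\Gamma$, and is exponential in the logit bound $M$. We introduce DefDPO, which repairs the synthetic labels by defensive forecasting and trains an ensemble on the repaired labels. For every class of VC-subgraph dimension $d$, possibly nonconvex, misspecified and unbounded, its excess DPO risk is $\widetilde O(\Gamma d/n)+O(b^2\bar a)$. Here $a$ and $b$ are the $L_4$ errors of the labeler and of the propensity weights, and $\bar a\asymp\min\{a,e^Ma^2\}$. Neither error has to be known. We also determine the minimax excess risk up to absolute constants:
$$\frac{\Gamma d}{n}\log\Big(1+\frac{n\bar a}{\Gamma d}\Big)+b^2\bar a .$$
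In the logit metric of the original theorem, a second version of DefDPO replaces $\Gamma^2$ by $\Gamma$.

## 1 Introduction

Direct Preference Optimization [2] and its diffusion version [3] fit a generative model by logistic regression on pairwise comparisons. Because human comparisons are costly, Pham et al. [1] label most pairs with a synthetic annotator $\hat g$ and correct the loss on the human-labeled pairs, using inverse propensity weights $\hat\gamma\le\Gamma$. Let $\lambda\asymp e^{-M}$ be the least curvature of the logistic loss on $[-M,M]$. With the constant traced through its proof, their main theorem bounds the distance to the best logit $f^*$ in the class by
$$\|\hat f-f^*\|_2^2\lesssim\frac{\Gamma^2}{\lambda^2}\,\frac{d\log(en)+\log(2/\delta)}{n}+\frac{\|\hat\gamma-\gamma^*\|_4^2\,\|\hat g-g^*\|_4^2}{\lambda^2}.\tag{1}$$

**This guarantee weakens when labels are scarce, logits are large, or the model is nonlinear.** The factor $\Gamma^2/n$ is $\Gamma$ times larger than the reciprocal of the number of human labels under uniform labeling. The factor $\lambda^{-2}$ makes the bound vacuous once $M\ge\frac12\log n$. The theorem also assumes first-order optimality of two population minimizers. Convexity implies this assumption, but a nonlinear model can violate it.

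We address all three issues with **DefDPO** (defensive DPO). DeDPO trains on corrected targets that can have size $\Gamma$. DefDPO trains on labels in $[0,1]$, chosen so that no bet in a certain family makes much profit against the human labels. We make three contributions.

**First**, we prove a doubly robust oracle inequality with leading constant one, without first-order optimality or bounded logits.

**Second**, we improve (1) in its own metric from $\Gamma^2$ to $\Gamma$, and show that no estimator can remove $\lambda^{-2}$ in that metric.

**Third**, we find the minimax excess risk jointly in $n,d,\Gamma,M$ and the two nuisance errors. For large logits the optimal remainder has order three, and DeDPO does not attain it.

The table compares the bounds, with $a=\|\hat g-g^*\|_4$, $b=\|\hat\gamma-\gamma^*\|_4$, and logarithms of $n$ and $1/\delta$ omitted.

| Result | Class | Criterion | Bound |
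|---|---|---|---|
| DeDPO [1] | VC, first-order optimality | squared logit error | $e^{2M}(\Gamma^2d/n+a^2b^2)$ |
| **DefDPO, linear mixing** | VC, first-order optimality | squared logit error | $e^{2M}(\Gamma d/n+a^2b^2)$ |
| Q-aggregation [6] | $N$ functions | excess risk | $e^{M}(\Gamma^2\log N/n+a^2b^2)$ |
| **DefDPO, root mixing** | any VC class | excess risk | $\Gamma d/n+b^2\min\{a,e^Ma^2\}$ |

## 2 Related Work

**Debiased alignment.** Besides [1], Xia et al. [4] analyze a debiased DPO loss. They bound policy suboptimality for bounded, realizable rewards. We study the preference risk and do not assume realizability.

**Learning with nuisance estimates.** The first-order condition comes from orthogonal statistical learning [5]. The closest result to ours is causal Q-aggregation by Lan and Syrgkanis [6], which avoids the condition for finite classes and strongly convex Lipschitz losses. The table applies their main theorem to the DeDPO loss. Liu et al. [7] treat parametric self-concordant losses, and Lee and Ma [8] treat well-specified regression under covariate shift. Repairing an outcome model before plugging it into a risk is the idea of targeted learning and EP-learning [9]. Kim et al. [10] use calibration in place of propensity weighting.

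**Improper logistic regression.** Proper learners cannot avoid exponential constants in fast rates for logistic regression [11], while improper learners can [12]. Our damped updates follow Soft-Bayes [13], and their use for high-probability bounds is due to van der Hoeven et al. [14]. Our relabeling step is the defensive forecasting of Vovk et al. [15]. Building a dictionary from all labelings of a sample follows Hopkins et al. [16]. The main new ingredient is Proposition 1, which constructs doubly robust bets by duality.

**Lower bounds.** We use random sign perturbations, as in the structure-agnostic theory of functional estimation [17, 18], and a sparse class like the one used for the square loss in [19].

## 3 Preliminaries

**DPO as logistic regression.** The input $y$ collects a prompt, two images, and the diffusion time and noise. The human preference is $z\in\{0,1\}$. Each diffusion model induces a logit $f(y)$, a scaled difference of denoising errors [1, 3], and $\mathcal F$ is the class of these logits. With $\sigma$ the sigmoid, put
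$$\ell(u,g)=\log(1+e^u)-gu,\qquad R(f)=\mathbb E\,\ell(f(y),z),\qquad \mathcal E(f)=R(f)-\inf_{\mathcal F}R .$$

**The DeDPO loss.** Let $r\in\{0,1\}$ indicate that $z$ is observed. Write $g^*(y)=\mathbb E[z\mid y]$, $\pi^*(y)=\Pr(r=1\mid y)$ and $\gamma^*=1/\pi^*$. DeDPO minimizes the empirical mean of $\ell(f(y),\hat w)$ over $\mathcal F$, where $\hat w=\hat g+r\hat\gamma(z-\hat g)$.

## 4 Method

### 4.1 Problem setting

We observe $n$ i.i.d. copies of $(y,r,rz)$, with $r\perp z\mid y$. As in [1], we assume $0\le\hat g\le1$ and $1\le\gamma^*,\hat\gamma\le\Gamma$. The pair $(\hat g,\hat\gamma)$ is independent of the sample, and we condition on it.

The class $\mathcal F$ has VC-subgraph dimension at most $d\ge1$ and satisfies the usual measurability conditions. Its members are real-valued with $|f|\le M$, where $M=\infty$ is allowed. We assume $n\ge2\Gamma d$ and set
$$\varepsilon=\Gamma d/n,\qquad \lambda=\sigma'(M),\qquad e_g=\hat g-g^* ,$$
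with $\lambda=0$ if $M=\infty$. The letters $c,C$ denote positive absolute constants.

**Nuisance errors.** For $\mu\ge0$, define (with $0/0=0$)
$$\kappa(\pi)=\max\Big\{\pi\hat\gamma,\frac1{\pi\hat\gamma}\Big\}-1,\qquad H_\mu(g)^2=\frac{(\hat g-g)^2}{\mu+g(1-\hat g)+\hat g(1-g)} .$$
Inside norms, $\kappa$ and $H_\mu$ are evaluated at $\pi^*$ and $g^*$. Thus $\kappa$ is a relative weight error and $H_\mu$ is a smoothed Hellinger-type error. Since $\gamma^*,\hat\gamma\ge1$ and $g(1-\hat g)+\hat g(1-g)\ge|\hat g-g|$,
$$\|\kappa\|_4\le\|\hat\gamma-\gamma^*\|_4,\qquad \|H_\mu\|_4^2\le\min\{\|e_g\|_2,\ \|e_g\|_4^2/\mu\}.\tag{2}$$

### 4.2 DefDPO updates

DefDPO uses $n_0\le n/2$ inputs to build a dictionary $\mathcal D$ of $N$ logits (Section A.1). It then makes one pass over the remaining $T=n-n_0$ observations.

**Mixing rules.** In round $t$ we hold weights $W_t$ on $\mathcal D$. Let $\langle\cdot\rangle_t$ be the average over $f\in\mathcal D$ under the normalized weights. A mixing rule specifies a logit $f_t$, constants $(\eta,\mu,L)$, and a score $X_f(s)$ for each soft label $s\in[0,1]$. Write $\zeta_f=\eta(f-f_t)$.

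*Root mixing.* Take $\eta=\frac12$. Let $L\ge1$ bound $|f-f'|$, and let $\mu>0$ bound $\sigma'(f)$ from below, for all $f,f'\in\mathcal D$. Set
$$f_t=2\log\frac{\langle\sqrt{\sigma(f)}\rangle_t}{\langle\sqrt{\sigma(-f)}\rangle_t},\qquad X_f(s)=\frac12\left[s\sqrt{\frac{\sigma(f)}{\sigma(f_t)}}+(1-s)\sqrt{\frac{\sigma(-f)}{\sigma(-f_t)}}+1+\frac{\mu\zeta_f^2}2\right].$$

*Linear mixing.* For $M<\infty$ and $\mathcal D\subset\mathcal F$, take $\eta=\lambda/2$ and $\mu=L=1$. Set
$$f_t=\langle f\rangle_t,\qquad X_f(s)=1+\tfrac12\big(s-\sigma(f_t)\big)\zeta_f .$$

**Bets.** Define
$$G_s(\beta,g)=g\beta-\log(1-s+se^\beta).$$
This is the gain in log-likelihood from shifting the logit of $s$ by $\beta$ when the label has mean $g$. For a scale $\tau>0$ and $|\zeta|\le L$, put
$$\Lambda_\tau(g,\pi)=128\big(\tau\,\kappa(\pi)^4+H_\mu(g)^4/\tau\big),$$
$$\Phi(\beta)=\min_{g\in[0,1],\ \pi\in[1/\Gamma,1]}\Big\{3\Gamma\pi\,G_s(\beta,g)-G_s(\zeta,g)+\tfrac\mu4\zeta^2+\Lambda_\tau(g,\pi)\Big\}.$$
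The bet $\beta^\star(s,\zeta,\tau)$ maximizes $\Phi(\beta)-\beta^2/(nL^2)$ over $|\beta|\le L$. The objective is strictly concave in $\beta$ and jointly continuous. Hence the bet is unique and continuous in $(s,\zeta,\hat g(y),\hat\gamma(y))$.

**The algorithm.** Fix finitely many scales $\tau$, with positive weights $\rho(\tau)$ of sum at most one. Start from $W_1(f)=1/N$ and $V_1(j)=\rho(\tau)/N$ for $j=(f,\tau)$. In round $t$, evaluate all functions at $y_t$ and write $\beta_j(s)=\beta^\star(s,\zeta_f,\tau)$.

1. *Relabel.* Let $s_t$ be the smallest $s\in[0,1]$ with $S_t(s)\le0$, or $s_t=1$ if there is none, where
$$S_t(s)=\sum_jV_t(j)\,\frac{e^{\beta_j(s)}-1}{1-s+se^{\beta_j(s)}} .$$
2. *Update the models.* Set $W_{t+1}(f)=W_t(f)\,(1+X_t(f))/2$, where $X_t(f)=X_f(s_t)$.
3. *Update the bets.* Set $V_{t+1}(j)=V_t(j)\,(1+Z_t(j))/2$, where $Z_t(j)=\exp\{r_tG_{s_t}(\beta_j(s_t),z_t)\}$.

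The output is $\hat f=T^{-1}\sum_tf_t$. Step 3 needs $z_t$ only when $r_t=1$.

### 4.3 Properties of DefDPO

#### 4.3.1 DefDPO is doubly robust at each input

The first proposition says that a gain available on all pairs can be collected on the labeled pairs alone, up to a nuisance penalty.

**Proposition 1.** *Let $\mu,\tau>0$, $s\in[0,1]$ and $|\zeta|\le L$. For all $g\in[0,1]$ and $\pi\in[1/\Gamma,1]$,*
$$G_s(\zeta,g)-\tfrac\mu4\zeta^2\le3\Gamma\pi\,G_s\big(\beta^\star(s,\zeta,\tau),g\big)+\Lambda_\tau(g,\pi)+\tfrac1n .$$

Averaging $\Lambda_\tau$ over $y$ and optimizing $\tau$ gives a product of the two nuisance errors. The second proposition connects the left side to the regret of the ensemble.

**Proposition 2.** *Under either mixing rule, for all $s,g\in[0,1]$ and $f\in\mathcal D$, we have $|\zeta_f|\le L$, $\frac12\le X_f(s)\le e^L$, $\langle X_f(s)\rangle_t\le1$, and*
$$\eta\big[\ell(f_t,g)-\ell(f,g)\big]\le G_s(\zeta_f,g)-\tfrac\mu4\zeta_f^2+2\log X_f(s).$$

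#### 4.3.2 Convergence of DefDPO

**Theorem 1 (Informal).** *With high probability, root mixing satisfies*
$$\mathcal E(\hat f)\le\widetilde O\Big(\frac{\Gamma d}n\Big)+C\,\|\hat\gamma-\gamma^*\|_4^2\,\min\Big\{\|e_g\|_2,\frac{\|e_g\|_4^2}\lambda\Big\},$$
*where $\widetilde O$ hides only absolute constants and logarithms of $n$ and $1/\delta$. Under first-order optimality of $f^*$, linear mixing satisfies (1) with $\Gamma$ in place of $\Gamma^2$.*

The full statement is Theorem 3 in the supplement. Neither version uses the size of the nuisance errors, and neither calls the synthetic labeler at test time.

#### 4.3.3 Optimality of the rates

Call a law *$(a,b)$-admissible* if it satisfies Section 4.1 with $\|e_g\|_4\le a$ and $\|\kappa\|_4\le b$. Let $\mathfrak M$ be the infimum of all $u$ with the following property: for every $(\mathcal F,\hat g,\hat\gamma)$, some estimator has $\Pr(\mathcal E(\hat f)\le u)\ge7/8$ under every admissible law. The estimator may be randomized and may output any function.

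**Theorem 2 (Minimax excess risk).** *Let $M\in[1,\infty]$, $\Gamma\ge2$, $n\ge2\Gamma d$ and $a,b\in(0,1]$. Put $\bar a=a^2/(a+\lambda)$. Up to absolute constants,*
$$\boxed{\ \mathfrak M\asymp\frac{\Gamma d}n\log\Big(1+\frac{n\bar a}{\Gamma d}\Big)+b^2\bar a .\ }$$
*The same holds if admissibility requires $\|\hat\gamma-\gamma^*\|_4\le b$.*

The estimator of Theorem 1 attains this rate whenever $\bar a\ge\varepsilon^{0.9}$; any fixed exponent below one would do. For smaller $\bar a$ we use a variant that knows $a$ and $b$.

**Corollary 1 (Required nuisance accuracy).** *Fix $\Gamma\ge2$ and $d$. Let $a=b=n^{-\alpha}$ and $M=1+\upsilon\log n$, with $\alpha,\upsilon\ge0$. Then $\mathfrak M=\widetilde O(1/n)$ if and only if $\alpha\ge\min\{(1+\upsilon)/4,\ 1/3\}$.*

The nuisance rate $n^{-1/4}$ of [1] is therefore the correct threshold for bounded logits. For large logits the threshold is $n^{-1/3}$.

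The last result shows that the exponential factor in (1) belongs to the logit metric. This is why we state the main bound in excess risk.

**Proposition 3.** *In the setting of Theorem 2 with $M<\infty$, there are a convex class with $d=1$ and a pair $(\hat g,\hat\gamma)$ such that every estimator, under some admissible law, satisfies with probability above $1/8$*
$$\|\hat f-f^*\|_2^2\ge c\min\Big\{1,\ \frac{\min\{a^2,\Gamma/n\}+a^2b^2}{\lambda^2}\Big\}.$$

## 5 Analysis

Two examples show that a better analysis of DeDPO could not give Theorem 1. In both, $\mathcal F$ is the class of constants in $[-M,M]$ with $1\le M<\infty$. DeDPO then predicts the sample mean of $\hat w$, clipped to $[\sigma(-M),\sigma(M)]$.

**Effect of large logits.** Take $g^*=0$, $\hat g=a$, $\hat\gamma=1$ and $\gamma^*=1+b$, with $a,b\in(0,1]$ and $e^{-M}\le ab/4$. Then $\mathbb E\hat w=ab/(1+b)\in[ab/2,1/2]$. Since $R(f)\ge\sigma(f)$ and $\inf_{\mathcal F}R\le e^{-M}$, the limiting excess risk of DeDPO is at least $ab/4$. That of DefDPO is at most $Cab^2$.

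**Effect of large weights.** Take $g^*=\hat g=\frac12$, $\gamma^*=1$ and $\hat\gamma=\Gamma$. The nuisance term vanishes and $f^*=0$. With $\bar z$ the mean label, DeDPO has $|\hat f|\ge\min\{M,4\Gamma|\bar z-\frac12|\}$. By the Paley–Zygmund inequality, its squared error is at least $c\,\Gamma^2/n$ with constant probability for all $n\ge\Gamma^2$.

## 6 Conclusion

Repairing synthetic labels by defensive forecasting gives double robustness for every VC-subgraph class, with a sampling term linear in $\Gamma$ and no restriction on the logit range. The remainder $b^2\min\{a,e^Ma^2\}$ is optimal among all estimators.

# Supplementary Material

## A Theoretical Proofs

Proposition 1 rests on two lemmas. The first measures how far reweighting moves a mean.

**Lemma 1 (Reweighted means).** *Let $x\ge0$ and $w>0$ be random variables on a finite probability space. Put $\kappa=\max\{w,1/w\}-1$, $B=\|\kappa\|_4$ and $x'=\mathbb E[wx]/\mathbb Ew$. For every constant $x_0\ge0$,*
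$$(\mathbb Ex-x')^2\le64B^2\,x'\,\|\sqrt x-\sqrt{x_0}\|_4^2 .$$

*Proof.* Let $\tilde w=w/\mathbb Ew$ and $\phi=|1-\tilde w|/\sqrt{\tilde w}=2\sinh(|\log\tilde w|/2)$. Both $\mathbb Ew$ and $1/\mathbb Ew\le\mathbb E[1/w]$ are at most $1+B$. Hence $|\log\tilde w|\le\log(1+\kappa)+\log(1+B)$. Convexity of $\sinh$ on $[0,\infty)$ and $\sinh u\le e^u-1$ give $\phi\le\kappa+B$, so $\|\phi\|_4\le2B$.

Let $\vartheta=\mathbb E\sqrt x$ and $D=\sqrt x-\vartheta$. Since $\mathbb E[1-\tilde w]=0$,
$$\mathbb Ex-x'=\mathbb E[(1-\tilde w)D\sqrt x]+\vartheta\,\mathbb E[(1-\tilde w)D].$$
The first term has absolute value at most $\mathbb E[\phi|D|\sqrt{\tilde wx}]\le2B\|D\|_4\sqrt{x'}$.

For the second term, Cauchy–Schwarz gives $\vartheta^2\le x'\,\mathbb E[1/\tilde w]$. By Hölder's inequality and $\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$, its square is at most
$$x'\,\|D\|_4^2\;\|1-\tilde w\|_1\;\mathbb E[1/\tilde w]\,\|1-\tilde w\|_2 .$$
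Here $\|1-\tilde w\|_1\le\min\{2,\|\phi\|_2\}\le2\min\{1,B\}$, and
$$\mathbb E[1/\tilde w]\,\|1-\tilde w\|_2=\mathbb E[1/w]\,\|w-\mathbb Ew\|_2\le(1+B)B .$$
The product of these two bounds is at most $4B^2$. So the second term is also at most $2B\|D\|_4\sqrt{x'}$ in absolute value. Finally, $\|D\|_4\le2\|\sqrt x-\sqrt{x_0}\|_4$. ∎

The second lemma transfers a gain from one label mean to another.

**Lemma 2 (Transfer).** *Let $s,m,m'\in[0,1]$, $\nu\ge1$, $\mu>0$ and $v=m'(1-m')$. If $|m-m'|\le\nu v$, then for every real $\zeta$,*
$$G_s(\zeta,m)-\frac\mu4\zeta^2\le3\nu\max_{|\beta|\le|\zeta|}G_s(\beta,m')+\frac{4(m-m')^2}{2v+\mu}.$$

*Proof.* Since $G_{1-s}(-\beta,1-g)=G_s(\beta,g)$, we may take $\zeta\ge0$. By continuity we may take $0<s<1$. With $s_x=\sigma(\operatorname{logit}s+x)$,
$$G_s(\zeta,g)=\int_0^\zeta(g-s_x)\,dx,\qquad J:=\max_{0\le\beta\le\zeta}G_s(\beta,m')=\int_0^\zeta(m'-s_x)_+\,dx .$$
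Let $\Delta=m-m'$. If $\Delta\le0$, then $G_s(\zeta,m)\le J$ and the claim follows. Suppose $\Delta>0$, so that $v>0$. One bound is
$$G_s(\zeta,m)-\tfrac\mu4\zeta^2\le J+\Delta\zeta-\tfrac\mu4\zeta^2\le J+\Delta^2/\mu .$$
For another, substitute $u=s_x$:
$$G_s(\zeta,m)-3\nu J\le\int_0^1\frac{\big[m-u-3\nu(m'-u)_+\big]_+}{u(1-u)}\,du .$$
The integrand vanishes for $u>m$. For $m'\le u<m$ it is at most $\Delta/v$, because $(m-u)/(1-u)$ is nonincreasing. This range contributes at most $\Delta^2/v$.

For $u<m'$ the numerator is at most $[\Delta-2\nu(m'-u)]_+$. It is nonzero only if $m'-u<\Delta/(2\nu)\le v/2$, and there $u(1-u)\ge v/2$. This range contributes at most $\Delta^2/(2v)$.

The lemma follows from $\min\{1/\mu,\,3/(2v)\}\le4/(2v+\mu)$. ∎

**Proof of Proposition 1.** It suffices to show $\max_{|\beta|\le L}\Phi(\beta)\ge0$, since then $\Phi(\beta^\star)\ge-1/n$.

Fan's minimax theorem [20] allows a maximum over a compact interval to be exchanged with an infimum over a convex set, if the objective is continuous and concave in the first variable and affine in the second. Apply it to the finitely supported laws $Q$ of $(g,\pi)$. For such a law put
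$$m=\mathbb E_Qg,\qquad m'=\frac{\mathbb E_Q[\pi g]}{\mathbb E_Q\pi},\qquad\nu=\Gamma\,\mathbb E_Q\pi\ge1,\qquad v=m'(1-m').$$
Since $G_s$ is affine in $g$, we must prove
$$G_s(\zeta,m)-\tfrac\mu4\zeta^2\le3\nu\max_{|\beta|\le L}G_s(\beta,m')+\mathbb E_Q\Lambda_\tau .\tag{3}$$

From $\Gamma\pi\ge1$ we get $m-m'\le(\nu-1)m'$. Also $m-m'\le1-m'$. Averaging these with weights $1-m'$ and $m'$ gives $m-m'\le\nu v$. Replacing $g$ by $1-g$ gives $m'-m\le\nu v$. So Lemma 2 applies.

Let $A^4=\mathbb E_QH_\mu(g)^4$ and $B^4=\mathbb E_Q\kappa(\pi)^4$. Apply Lemma 1 with $w=\pi\hat\gamma$, $x=g+\mu/2$ and $x_0=\hat g+\mu/2$. Since $(\sqrt x-\sqrt{x_0})^2\le(g-\hat g)^2/(\mu+g+\hat g)\le H_\mu(g)^2$,
$$(m-m')^2\le64A^2B^2(m'+\mu/2).$$
The same argument for $1-g$ and $1-\hat g$ gives this bound with $1-m'$ in place of $m'$ on the right. Averaging the two with weights $1-m'$ and $m'$ gives $(m-m')^2\le64A^2B^2(2v+\mu/2)$. The remainder in Lemma 2 is therefore at most
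$$256A^2B^2\le128(\tau B^4+A^4/\tau)=\mathbb E_Q\Lambda_\tau .$$
This proves (3). ∎

**Proof of Proposition 2.** Fix an input and write $\zeta=\zeta_f$.

*Root mixing.* Let $p=(p_0,p_1)=(\sigma(-f),\sigma(f))$, and define $q$ in the same way from $f_t$. Let $F=s\sqrt{p_1/q_1}+(1-s)\sqrt{p_0/q_0}$.

The value $e^{f_t/2}$ is a weighted average of the values $e^{f/2}$. Hence $|f-f_t|\le L$ and $\sigma'(f_t)\ge\mu$. As $\log\sigma$ is 1-Lipschitz, $F\le e^{L/2}$.

The unit vectors $\sqrt p$ and $\sqrt q$ satisfy
$$1-(\sqrt p\cdot\sqrt q)^2=(\sqrt{p_1q_0}-\sqrt{p_0q_1})^2=4\sqrt{p_0p_1q_0q_1}\,\sinh^2(\zeta/2)\ge\mu\zeta^2 .$$
Thus $\mu\zeta^2\le1$, which gives $\frac12\le X_f(s)\le e^L$. The display also gives $\sqrt p\cdot\sqrt q\le1-\mu\zeta^2/2$.

By the definition of $f_t$, we have $\langle\sqrt p\rangle_t=u\sqrt q$ for some scalar $u$. Therefore
$$\langle F\rangle_t=u=\langle\sqrt p\cdot\sqrt q\rangle_t\le1-\langle\mu\zeta^2/2\rangle_t ,$$
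and so $\langle X_f(s)\rangle_t\le1$.

Since $\sqrt{p_1/q_1}=e^\zeta\sqrt{p_0/q_0}$,
$$\tfrac12[\ell(f_t,g)-\ell(f,g)]=g\zeta+\log\sqrt{p_0/q_0}=G_s(\zeta,g)+\log F .$$
The arithmetic–geometric mean inequality gives
$$2\log X_f(s)\ge\log F+\log(1+\mu\zeta^2/2)\ge\log F+\mu\zeta^2/4,$$
which completes this case.

*Linear mixing.* Here $|\zeta|\le\lambda M\le1$, so $X_f(s)\in[\frac12,\frac32]$. Also $\langle\zeta\rangle_t=0$, so $\langle X_f(s)\rangle_t=1$. Since $\ell(\cdot,g)$ is $\lambda$-strongly convex on $[-M,M]$,
$$\eta[\ell(f_t,g)-\ell(f,g)]\le(g-s)\zeta+(s-\sigma(f_t))\zeta-\zeta^2 .$$
Hoeffding's lemma gives $(g-s)\zeta\le G_s(\zeta,g)+\zeta^2/8$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $(s-\sigma(f_t))\zeta\le2\log X_f(s)+\zeta^2/2$. Substituting both proves the claim. ∎

### A.1 Finite-sample convergence of DefDPO

**The dictionary.** We use three facts about a class of sets of VC dimension at most $d$, a fixed target set in it, and $n_0\ge d$ i.i.d. points labeled by the target.

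- **(V1)** The class induces at most $(en_0/d)^d$ labelings of the points (Sauer's lemma; see [21]).
- **(V2)** With probability at least $1-\delta$, every consistent member has error probability at most $C(d\log(en_0/d)+\log(2/\delta))/n_0$ [21].
- **(V3)** Hanneke's learner, a majority vote of members of the class, has error probability at most $C(d+\log(2/\delta))/n_0$ with probability at least $1-\delta$ [22].

A *band* is a pair of bounded measurable functions $\alpha_-\le\alpha_+$. Write $[f]$ for $f$ clipped to the band. The sets
$$A_f=\{(y,u):u\in[0,1],\ \alpha_-(y)+u(\alpha_+(y)-\alpha_-(y))<f(y)\},\qquad f\in\mathcal F,$$
are preimages of subgraphs, so they have VC dimension at most $d$. To a set $A$ associate the function
$$f_A(y)=\alpha_-(y)+(\alpha_+(y)-\alpha_-(y))\operatorname{Leb}\{u:(y,u)\in A\}.$$
Then $f_{A_f}=[f]$, and
$$|f_A-[f]|\le\omega\,(\alpha_+-\alpha_-),\tag{4}$$
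where $\omega(y)\in[0,1]$ is the length of the section of $A\triangle A_f$ at $y$. For uniform $u$, the error probability of $A$ against the target $A_f$ equals $\mathbb E\omega$.

Attach independent uniform variables to $n_0$ inputs. For each labeling in (V1), run a learner and put $f_A$ into $\mathcal D$, where $A$ is its output. Then $\log N\le d\log(en_0/d)$. For each fixed $f\in\mathcal F$, some element of $\mathcal D$ satisfies (4), with $\mathbb E\omega$ bounded by (V2) or (V3).

**Default parameters.** Let $n_0=\lfloor n/(2\Gamma)\rfloor\ge\max\{d,n/(4\Gamma)\}$ and $M_0=\min\{M,\log(e/\varepsilon)\}$.

- For root mixing, use the band $[-M_0,M_0]$ and learner (V3), with $\mu=\sigma'(M_0)$ and $L=1+2M_0$.
- For linear mixing, use the band $[-M,M]$ and learner (V2), so that $\mathcal D\subset\mathcal F$.

In both cases the scales are $\tau=2^k$ for integers $|k|\le\lceil\log_2(2n^4)\rceil$, with $\rho(2^k)=2^{-|k|}/3$.

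**Theorem 3 (Finite-sample convergence).** *In the setting of Section 4.1, let $0<\delta<1$ and*
$$K=d\log\frac{e(1+\|\kappa\|_4)\,n}{\Gamma d}+\log\frac2\delta\ \le\ d\log\frac{en}d+\log\frac2\delta .$$

*(a) With probability at least $1-\delta$, root mixing satisfies*
$$\boxed{\ \mathcal E(\hat f)\le C\,\frac{\Gamma\,\big(K+M_0\log(2/\delta)\big)}n+C\,\|\kappa\|_4^2\,\|H_\lambda\|_4^2 .\ }$$

*(b) If $M<\infty$, linear mixing returns $\hat f\in\operatorname{conv}\mathcal F$, and with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le\frac C\lambda\Big(\frac{\Gamma K}n+\|\kappa\|_4^2\|e_g\|_4^2\Big).$$
*Suppose also that a minimizer $f^*$ of $R$ over $\mathcal F$ satisfies $\mathbb E[(\sigma(f^*)-g^*)(f-f^*)]\ge0$ for all $f\in\mathcal F$. Then, on the same event,*
$$\|\hat f-f^*\|_2^2\le\frac{2C}{\lambda^2}\Big(\frac{\Gamma K}n+\|\kappa\|_4^2\|e_g\|_4^2\Big).$$

The condition in (b) is one of the two first-order conditions assumed in [1]. Theorem 1 follows from Theorem 3 and (2). We first prove a concentration inequality, a form of the shifted-loss argument of [14], and then a bound for a fixed dictionary.

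**Lemma 3 (Damped products).** *Let $X_1,\dots,X_T$ be adapted and bounded away from zero, with $0<X_t\le e^L$. Suppose $\prod_t\frac{1+X_t}2\le D$ for a constant $D$. With probability at least $1-\delta$,*
$$\sum_t\mathbb E_{t-1}\log X_t\le2\log D+2(1+L)\log(1/\delta).$$

*Proof.* Let $h=1/(1+L)$ and $\varphi(u)=\log\frac{1+e^u}2+\frac1h\log(1-\frac{hu}2)$ for $u\le L$. The derivative $\varphi'$ has the sign of $1-e^{-u}-hu$. This is negative for $u<0$. It is nonnegative on $[0,L]$, where $1-e^{-u}\ge u/(1+u)$. Hence $\varphi\ge\varphi(0)=0$, and
$$\mathbb E_{t-1}\Big(\frac2{1+X_t}\Big)^h\le1-\frac h2\,\mathbb E_{t-1}\log X_t\le\exp\Big(-\frac h2\,\mathbb E_{t-1}\log X_t\Big).$$
So $\prod_t(2/(1+X_t))^h\exp(\frac h2\mathbb E_{t-1}\log X_t)$ has mean at most one. Markov's inequality finishes the proof. ∎

**Lemma 4 (Fixed dictionary).** *Fix $\mathcal D$, an element $f\in\mathcal D$ and a scale $\tau$. Under either mixing rule, with probability at least $1-2\delta$,*
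$$\eta\big[R(\hat f)-R(f)\big]\le\frac{10\,\Gamma}T\Big[\log\frac N{\rho(\tau)}+(1+L)\log\frac1\delta\Big]+\frac1n+128\Big(\tau\|\kappa\|_4^4+\frac{\|H_\mu\|_4^4}\tau\Big).$$

*Proof.* For $z\in\{0,1\}$,
$$e^{G_s(\beta,z)}=1+(z-s)\frac{e^\beta-1}{1-s+se^\beta}.$$
The total mass of $V_t$ therefore changes by $\frac12r_t(z_t-s_t)S_t(s_t)$. By the choice of $s_t$ and continuity of $S_t$, one of three cases holds: $S_t(s_t)=0$; or $s_t=0$ and $S_t(0)<0$; or $s_t=1$ and $S_t(1)>0$. In each case the mass does not increase. By Proposition 2, neither does the mass of $W_t$. Thus, for $j=(f,\tau)$,
$$\prod_t\frac{1+Z_t(j)}2\le\frac N{\rho(\tau)},\qquad\prod_t\frac{1+X_t(f)}2\le N .$$
Also $|\log Z_t(j)|\le L$, because $z\beta$ and $\log(1-s+se^\beta)$ both lie between $0$ and $\beta$.

The function $f_t$ depends only on the past, and $s_t$ depends only on the past and $y_t$. Since $r\perp z\mid y$,
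$$\mathbb E_{t-1}\log Z_t(j)=\mathbb E_{t-1}\big[\pi^*(y_t)\,G_{s_t}(\beta_j(s_t),g^*(y_t))\big].$$
Combine Propositions 2 and 1 at $(s,g,\pi)=(s_t,g^*(y_t),\pi^*(y_t))$ and integrate over $y_t$:
$$\eta[R(f_t)-R(f)]\le3\Gamma\,\mathbb E_{t-1}\log Z_t(j)+2\,\mathbb E_{t-1}\log X_t(f)+\mathbb E\Lambda_\tau(g^*,\pi^*)+\tfrac1n .$$
Average over $t$, use convexity of $R$, and apply Lemma 3 to both sums. ∎

**Proof of Theorem 3.** We may assume $\inf_{\mathcal F}R<\infty$. Fix $f\in\mathcal F$ with $\mathcal E(f)\le1/n$. We use confidence parameter $\delta/3$ for the dictionary and in Lemma 4.

**Approximation error.** In (a), clipping to $[-M_0,M_0]$ either changes nothing or raises the loss by at most $\log(1+e^{-M_0})\le\varepsilon$. The loss is 1-Lipschitz, so (4) and (V3) give $f_0\in\mathcal D$ with
$$R(f_0)-R(f)\le\varepsilon+CM_0\frac{\Gamma(d+\log(2/\delta))}n\le C'\,\frac{\Gamma(K+M_0\log(2/\delta))}n .$$
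The last step uses $dM_0\le K$. In (b), (4) and (V2) give $R(f_0)-R(f)\le CM\Gamma K/n$, and $M\le1/\lambda$. In both cases $\log N\le K$.

**Choice of scale.** Let $A=\|H_\mu\|_4\le1$ and $B=\|\kappa\|_4\le\Gamma-1$. Put $A_+^2=A^2+\varepsilon/(1+B)^2$ and $B_+^2=B^2+\varepsilon$. Then
$$n^{-4}\le\frac\varepsilon{(1+B)^4}\le\frac{A_+^2}{B_+^2}\le\frac2\varepsilon\le2n .$$
Some scale $\tau$ is therefore within a factor of two of $A_+^2/B_+^2$. It satisfies $\log(1/\rho(\tau))\le\log(12(1+B)^4/\varepsilon)\le CK$ and
$$\tau B^4+A^4/\tau\le4A_+^2B_+^2\le4A^2B^2+8\varepsilon .$$

**Combining the errors.** Condition on $\mathcal D$ and apply Lemma 4 to $(f_0,\tau)$, noting $T\ge n/2$. In (a), $\eta=\frac12$ and $H_\mu\le H_\lambda$. In (b), $\eta=\lambda/2$ and $H_1\le|e_g|$. Adding the approximation error gives both risk bounds.

The first-order condition is affine in $f$, so it extends to $\operatorname{conv}\mathcal F$. Strong convexity then gives $\mathcal E(\hat f)\ge\frac\lambda2\|\hat f-f^*\|_2^2$, which proves the last claim. ∎

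### A.2 Minimax rates

Throughout, $x=\bar a/\varepsilon$.

**Proof of Theorem 2, upper bound.** By (2), $\|H_\lambda\|_4^2\le2\bar a$. Put
$$x_+=\max\{x,2\},\qquad\theta=\max\{\sigma(-M),\ \bar a/(2x_+)\}<\tfrac12 .$$
If $a\le\lambda$, then $\theta\ge(a+\lambda)/2$. If $a>\lambda$, then $\bar a\ge(a+\lambda)/4$. In both cases $\theta\ge(a+\lambda)/(8x_+)$, so
$$a/\theta\le8x_+,\qquad a^2/\theta\le8\bar ax_+ .$$
Let $I(y)$ be the image of $[\hat g-ax_+,\hat g+ax_+]$ under clipping to $[\theta,1-\theta]$. We use the band $\operatorname{logit}I(y)$. Its width is at most
$$2\log(1+2ax_+/\theta)\le\min\{4ax_+/\theta,\ 2\log(1+16x_+^2)\}.$$

**Cost of clipping.** Let $f\in\mathcal F$. Clipping $\sigma(f)$ to $[\theta,1-\theta]$ either changes nothing or costs at most $-\log(1-\theta)\le\bar a/x_+$. Suppose the result $p$ exceeds the upper endpoint $p'$ of $I(y)$. Then $p'\ge\hat g+ax_+$, and moving from $p$ to $p'$ costs
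$$\int_{p'}^p\frac{g^*-u}{u(1-u)}\,du\le\frac{(g^*-p')_+^2}\theta\le\frac{e_g^4}{\theta a^2x_+^2}.$$
The lower endpoint is symmetric. Taking expectations gives $R([f])-R(f)\le9\bar a/x_+$.

**Cost inside the band.** Where the band has positive width, the derivative $\sigma(u)-g^*$ of the loss has absolute value at most $|e_g|+ax_+$ on it. So (4) and Cauchy–Schwarz give
$$R(f_A)-R([f])\le\frac{8a^2x_+^2}\theta\sqrt{\mathbb E\omega}\le64\,\bar a\,x_+^3\sqrt{\mathbb E\omega}.$$

**Three regimes.**

- If $x\le2$, output any function in the band. With $\omega\le1$, its excess risk is at most $C\bar a\le C'\varepsilon\log(1+x)$.
- If $x>2$ and $x^8\ge1/(4\varepsilon)$, then $\log(2e/\varepsilon)\le C\log(1+x)$. Theorem 3(a) with $\delta=1/8$ gives the bound.
- Otherwise take $n_0=\lceil dx^8\rceil\le n/2$, learner (V3) and $\delta=1/24$. Fix $f\in\mathcal F$ with $\mathcal E(f)\le\varepsilon$. Then $\mathbb E\omega\le Cx^{-8}$, so $\mathcal D$ has an element of excess risk at most $C\bar a/x=C\varepsilon$. Also $\log N\le Cd\log(1+x)$. Apply Lemma 4 with root mixing, $\mu=\theta(1-\theta)\ge\lambda$, $L=2\log(1+16x^2)$, and the single scale $\tau=\bar a/b^2$ of weight one. With probability at least $7/8$, this gives $\mathcal E(\hat f)\le C\varepsilon\log(1+x)+Cb^2\bar a$.

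By (2), the bound also holds under the constraint $\|\hat\gamma-\gamma^*\|_4\le b$. ∎

**Proof of Theorem 2, lower bound.** It suffices to prove each term separately. Let $y$ be uniform on $[0,1]$, $a'=a/10$, and $\hat g\equiv p:=\sigma(-M)+a'$. Then
$$p\le2(a+\lambda),\qquad[p-a',p+a']\subset[\sigma(-M),\tfrac12].$$
For Bernoulli laws we use $(\sqrt u-\sqrt q)^2\le\mathrm{KL}(u\|q)\le(u-q)^2/(q(1-q))$.

**Sampling term.** Let $\gamma^*=\hat\gamma=\Gamma$, and put
$$k=\lceil2^{10}\sqrt{1+x}\rceil,\qquad h^2=2^{-19}\,pk\,\varepsilon\log(1+x).$$
Since $\log(1+x)\le x/\sqrt{1+x}$, we have $h^2\le2^{-8}p\bar a\le2^{-7}a^2$, so $h\le a'$.

Split $[0,1]$ into $d$ equal blocks of $k$ equal cells. For $v\in\{1,\dots,k\}^d$, let $g_v=p+h$ on cell $v_i$ of each block $i$, and $g_v=p$ elsewhere. Let $\mathcal F=\{\operatorname{logit}g_v\}$. Its subgraphs cannot shatter two points over the same block, so its dimension is at most $d$.

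Draw $v$ uniformly and set $g^*=g_v$. Then $\mathcal E(\hat f)\ge\|\sqrt{g_v}-\sqrt{\sigma(\hat f)}\|_2^2$. On each block, let $\hat v_i$ index the candidate nearest to $\sigma(\hat f)$ in this distance. By the triangle inequality, a block with $\hat v_i\ne v_i$ contributes at least
$$\frac14\cdot\frac2{dk}\big(\sqrt{p+h}-\sqrt p\big)^2\ge\frac{h^2}{12\,dkp}.$$

Let $\Omega$ be the event that at least $d/2$ blocks are decoded correctly. If the data were generated with $g^*\equiv p$, independently of $v$, then $\Omega$ would have probability at most $2^dk^{-d/2}\le k^{-0.4d}$. The divergence of the true joint law from that law is at most $2nh^2/(\Gamma kp)\le0.1\,d\log k$. Data processing gives
$$\Pr(\Omega)\le\frac{0.1\,d\log k+\log2}{0.4\,d\log k}\le\frac12 .$$
So for some $v$, with probability at least $\frac12$, we have $\mathcal E(\hat f)\ge h^2/(24kp)=c\,\varepsilon\log(1+x)$.

**Nuisance term.** Let $\mathcal F$ be the real constants in $[-M,M]$, $\hat\gamma=\frac32$ and $h=b/4$. Split $[0,1]$ into $k$ equal cells, where $k$ will be large. Draw independent uniform signs, one for each cell, and let $\xi(y)$ be the sign of the cell of $y$. With one more independent sign $\iota$, set
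$$\pi^*=\tfrac23(1+h\xi),\qquad g^*=p+\iota a'(h-\xi)/2 .\tag{5}$$
Then $\pi^*\in[\frac12,1]$, $|\hat\gamma-\gamma^*|\le b$ and $|e_g|\le a$, so each such law is admissible under either definition. Averaging over the sign of one cell gives
$$\mathbb E_\xi\pi^*=\tfrac23,\qquad\mathbb E_\xi[\pi^*g^*]=\tfrac23p,\qquad\mathbb E_\xi g^*=p_\iota:=p+\iota a'h/2 .$$

With probability at least $1-n^2/k$, the inputs fall in distinct cells. On that event the first two identities show that the law of the data does not depend on $\iota$. Given the data, $\iota$ and the signs on the unvisited region $U$ are then independent and uniform.

We may assume $\hat f$ is integrable, since otherwise its risk is infinite. We have $\mathcal E(\hat f)\ge R(\hat f)-R(\operatorname{logit}p_\iota)$. The visited cells contribute at least $-o(1)$ to this difference as $k\to\infty$, uniformly in $\hat f$, because the loss is nonnegative.

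The region $U$ contributes $\int_U\mathrm{KL}(p_\iota\|\sigma(\hat f))$ plus a linear form in the unvisited signs. Given the data and $\iota$, that form is nonnegative with probability at least $\frac12$. For every $q$,
$$\mathrm{KL}(p_+\|q)+\mathrm{KL}(p_-\|q)\ge\tfrac12(\sqrt{p_+}-\sqrt{p_-})^2\ge\frac{(a'h)^2}{8p}.$$
So for at least one value of $\iota$, the integral is at least $(1-n/k)(a'h)^2/(16p)$.

For large $k$ we obtain $\mathcal E(\hat f)\ge(a'h)^2/(32p)\ge c\,b^2\bar a$ with probability at least $\frac14(1-n^2/k)>\frac18$. The same then holds for some fixed choice of signs. ∎

**Proof of Corollary 1.** The first term of Theorem 2 is $O(\log n/n)$. Since $\lambda\asymp n^{-\upsilon}$, the second has order $\min\{n^{-3\alpha},n^{\upsilon-4\alpha}\}$. ∎

**Proof of Proposition 3.** Let $y$ be uniform on $[0,1]$, and let $\chi=\pm1$ on its two halves. Take $\hat g=\frac12$ and the convex class $f_u=1-M+u\chi$, $|u|\le1$. With $\Delta=\mathbb E[g^*\chi]$,
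$$\frac d{du}R(f_u)=\tfrac12\big[\sigma(1-M+u)-\sigma(1-M-u)\big]-\Delta .$$
The first term has the sign of $u$ and magnitude at most $e^2\lambda|u|$. So the minimizer $u^*$ has the sign of $\Delta$, and $|u^*|\ge\min\{1,|\Delta|/(e^2\lambda)\}$. If $\int\hat f\chi$ does not have the sign of $\Delta$, then $\|\hat f-f^*\|_2\ge|u^*|$. It remains to hide this sign, which we do in two ways.

First take $\gamma^*=\hat\gamma=\Gamma$ and $g^*=\frac12\pm h\chi$, with $h=\min\{a,\sqrt{\Gamma/n}\}/10$. Each data law has divergence at most $4nh^2/\Gamma\le0.04$ from the law with $g^*\equiv\frac12$. By Pinsker's inequality the two laws are within total variation $0.3$. So the sign of $\Delta=\pm h$ is missed with probability at least $0.35$ under one of them.

Next take $\hat\gamma$, $\pi^*$, $h$ and the signs as in (5), with $k$ even and $g^*=\frac12+\iota\chi a'(h-\xi)/2$. When the inputs fall in distinct cells, the data are again independent of $\iota$. As $k\to\infty$, we have $\iota\Delta\ge a'h/4=ab/160$ with probability tending to one. So the sign is missed with probability at least $\frac12-o(1)$.

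The larger of the two resulting bounds proves the claim. ∎

## B Limitations

Our results are statistical, and we report no experiments. The dictionary can be exponentially large in $d$, and the default parameters use $\Gamma$, $d$ and $M$. The output is an ensemble of preference logits. It belongs to $\mathcal F$ under linear mixing over a convex class, but in general it need not be the logit of a single diffusion model.

The absolute constants are not optimized, and the constant on our nuisance term is larger than the one in [1]. Theorem 2 is a worst-case statement over classes at a fixed confidence level, so we do not claim optimal dependence on $\delta$. Like [1], we require the nuisance estimates to be independent of the training sample.
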